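# Sampling, Population Size, and Convergence to Minimal Curb Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a constant factor, how large populations must be for Blume's [1994] learning dynamic to reach *minimal curb sets* when sampling with replacement is restricted or dropped. With positive probability each, agents in $n$ equally large populations stay inactive or adopt an almost best reply to a sample of size $k$ in which nobody is counted more than $r$ times. For small payoff tolerances and large samples, the population size needed for global convergence in all games with at most $m$ strategies per player is of exact order

$$m+\frac kr\,m\,\min\Big\{1,\frac{n}{\log m}\Big\}.$$

If agents observe entire populations, the tolerance is small and populations are large, convergence holds in all two-player $3\times j$ games. It fails in an open set of larger games, even with rare mistakes.

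## 1 Introduction

This paper asks how much sampling noise a learning process needs in order to find a minimal curb set. A product set of strategies is *curb* (Basu and Weibull [1991]) if no belief concentrated on it has a best reply outside it. To escape from a set that is not curb, a process must generate a belief that justifies leaving.

Blume [1994] obtains such beliefs from sampling with replacement. His agents are sometimes inactive and sometimes adopt an almost best reply to a large sample. Play then converges to a minimal curb set, provided each population has more agents than strategies. The argument depends on samples that may consist of one agent counted many times. Blume asks whether replacement is needed, and dispenses with it in two-player games up to size $3\times3$.

Related results concern learning from past play. Hurkens [1995] admits every belief over the strategies that players remember. Aurell and Karreskog [2020] sample with replacement from a discounted history. Closest to the present question is Young [1998, Chapter 7]. He shows that in generic games *adaptive play*, which samples without replacement, reaches a minimal curb set if samples are large but form a sufficiently small fraction of memory. To my knowledge, the order of the required fraction has not been determined in these models or in Blume's.

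I determine it for Blume's dynamic. Let there be $n$ populations of size $N$ and at most $m$ strategies per player. Let samples have size $k$, with no agent counted more than $r$ times. Put

$$\kappa:=\lceil k/r\rceil,\qquad \nu:=m+\kappa m\min\{1,n/\log m\}.$$

As in Blume's theorem, the payoff tolerance is taken small and the sample large, depending on the game. Then $N\ge200\nu$ guarantees global convergence, and a population below a fixed fraction of $\nu$ does not (Propositions 1 and 2, Corollary 1). For $r=k$, Proposition 1 contains Blume's convergence theorem with common sample and population sizes. Without replacement, the critical ratio $N/k$ is of order $m/\log m$ for two players. It grows linearly with the number of players until it reaches order $m$. The constants are far from optimal, and I do not study the speed of convergence.

The sufficiency of $N\ge\kappa m$ is an easy variation on Blume's argument, since the population can then keep a full sample of every strategy. The main work is to show how much can be saved by abandoning strategies and learning them again. This resembles the pebble game on an acyclic graph. For $M$ vertices and bounded indegree, order $M/\log M$ pebbles are sufficient (Hopcroft, Paul and Valiant [1977]) and sometimes necessary (Paul, Tarjan and Celoni [1977]). Bilardi and De Stefani [2024] give an upper bound for general indegree.

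Here each population has its own budget, and the indegree grows with $n$, so I prove both bounds directly. The upper bound combines the store-or-recompute idea of Hopcroft, Paul and Valiant with the Shapley–Folkman lemma. The lower bound uses the expanding graphs of Erdős, Graham and Szemerédi [1975]. It replaces their vertices by paths, as in Alwen, Blocki and Pietrzak [2018], and then applies Kierstead's [1988] theorem on coloring intervals.

Section 2 fixes notation. Section 3 proves the two bounds and extends Blume's $3\times3$ result to all $3\times j$ games. Section 4 adds mistakes, and Section 5 gives two examples.

## 2 The Setup

A game has $n\ge2$ players. Player $p$ has a strategy set $S_p$ with at most $m$ elements, where $m\ge2$. A *belief* of player $p$ is a product of mixed strategies of the other players. A pure strategy is an *$\epsilon$-best reply* to a belief if its payoff is within $\epsilon$ of the maximum.

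A nonempty set $Q=\times_pQ_p$ is *curb* if each $Q_p$ contains all best replies to beliefs concentrated on $Q_{-p}$. It is *minimal* if no proper subset is curb. Logarithms are to base 2.

A *sample* of player $p$ lists $k$ strategies of each other player, with repetitions allowed. I identify it with the product of its empirical distributions. Call $(\epsilon,k)$ *adequate* for the game if the curb sets are exactly the nonempty product sets that contain all $\epsilon$-best replies to samples of their own strategies. The first lemma is essentially Blume's Lemmas 3 and 5.

**Lemma 1** *For every game there is $\bar\epsilon>0$ such that, for each $0<\epsilon<\bar\epsilon$ and all sufficiently large $k$:*

*(a) every curb set contains all $\epsilon$-best replies to beliefs concentrated on it;*

*(b) every best reply to a belief is an $\epsilon$-best reply to some sample from the support of that belief.*

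*In particular, $(\epsilon,k)$ is adequate.*

**Proof:** A strategy outside a curb set falls short of the maximal payoff at every belief on that set. By compactness the shortfall has a positive minimum. Let $\bar\epsilon$ be below all of these finitely many minima. For (b), round the probabilities to multiples of $1/k$ without enlarging the support, and use the uniform continuity of payoffs. □

## 3 Dynamics

Each player is represented by a population of $N$ agents. A *state* records the pure strategy that each agent has adopted. A state is *pure* if within each population all agents use the same strategy. Write $\Omega(Q)$ for the set of states supported on $Q$.

In each period an agent plays her adopted strategy, except that with probability $\eta$ she makes a mistake and draws from a fixed distribution with full support. She then does one of three things.

1. With probability $\lambda_1$ she adopts a best reply to the current distribution of actual play.
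2. With probability $\lambda_2$ she makes $k$ draws from each other population and observes the strategies with which these agents entered the period. She adopts an $\epsilon$-best reply to this sample.
3. With probability $\lambda_3=1-\lambda_1-\lambda_2$ she is inactive.

All randomization is independent across agents and periods, and every eligible reply has positive probability.

No agent may be drawn more than $r$ times in one sample, where $1\le r\le k$. Every draw that respects this cap has positive probability. Thus $r=k$ is Blume's model, and $r=1$ is sampling without replacement. Sampling requires $N\ge\kappa=\lceil k/r\rceil$, which I assume throughout. Unless mistakes are mentioned, $\eta=0$.

I begin with a scheduling problem. Consider a list of *items*, each belonging to one population. Each item has some *slots*, and each slot names an earlier item. For any item and any population, at most $\kappa$ of the item's slots name items of that population.

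A *team* is a set of agents. Each member holds at most one item, which must belong to her own population. An item is *ready* if its slots can be assigned to distinct members who hold the items named.

Let $I$ be a segment of consecutive items. In a *move*, one member replaces her holding either by an item that precedes $I$ or by a ready item of $I$. The team *serves* $I$ if, starting with nothing, it can make any given item of $I$ ready by a sequence of moves. The same moves work from arbitrary initial holdings, so a team can be reused.

**Lemma 2** *If $a\ge\max\{400,n\}$ is an integer, every list of at most $2^a$ items is served by a team with at most $51\kappa2^a/a$ members from each population.*

**Proof:** Describe team sizes by vectors in $\mathbb N^n$. Let $I$ and $I'$ be adjacent segments, with $I$ first. There are two ways to serve their union.

*Relearning.* If teams of sizes $f$ and $f'$ serve $I$ and $I'$, then one of size $f+f'$ serves $I\cup I'$. Whenever a member of the second team is to take up an item of $I$, the first team makes it ready.

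*Storing.* Suppose size $f$ suffices for each of $I$ and $I'$. Let $c_p$ count the slots of items in $I'$ that name items of population $p$ in $I$. Then $f+c$ suffices for $I\cup I'$. To see this, assign one extra member to each such slot. The original team makes the named items ready one after another, and the extra members take them up and keep them. The original team then follows its schedule for $I'$, omitting the moves that take up items of $I$.

For $b\ge0$, let $F(b)$ be the least integer such that $F(b)$ members per population suffice for every segment of length $2^b$ in every list. Put $\varphi(b):=F(b)/(\kappa2^b)$. Clearly $\varphi(0)\le1$, and relearning shows that $\varphi$ is nonincreasing. I claim that for positive integers with $b+L\le a'$,

$$\varphi(a')\le\frac1L+\frac n{2^b}+\frac12\varphi(a'-b-L).\tag{1}$$

Cut a segment of length $2^{a'}$ into $2^b$ equal pieces. For a piece $\pi$ and a level $j\in\{0,\dots,L-1\}$, cut $\pi$ into $2^j$ equal blocks. Let $c(\pi,j)\in\mathbb N^n$ count, by the population named, the slots that belong to the second half of a block and name an item in its first half.

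A slot is counted at no more than one level. Hence every coordinate of $\sum_jc(\pi,j)$ is at most $\kappa2^{a'-b}$, and every coordinate of

$$\sum_\pi\frac1L\sum_jc(\pi,j)$$

is at most $\kappa2^{a'}/L$.

The Shapley–Folkman lemma (Starr [1969]) concerns a point in a finite sum of convex hulls of subsets of $\mathbb R^n$. It says that the point has a representation in which all but at most $n$ summands lie in the subsets themselves. Apply it to the displayed vector and the sets $\{c(\pi,j):0\le j<L\}$. Replace each exceptional summand by any element of its set. This gives levels $j_\pi$ such that, in every coordinate,

$$\sum_\pi c(\pi,j_\pi)\le\kappa2^{a'}\Big(\frac1L+\frac n{2^b}\Big).$$

Use level $j_\pi$ in piece $\pi$. Join the two halves of each block by storing, and join all blocks by relearning. Each half has length at least $2^{a'-b-L}$. Apart from its extra members, a block of length $\ell$ therefore needs at most $\kappa(\ell/2)\varphi(a'-b-L)$ members per population. Summing over blocks proves (1).

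Now put $b=\lceil2\log a\rceil$, $J=\lceil\log a\rceil$, and $L_i=\lfloor(a/8)(3/4)^i\rfloor$ for $0\le i<J$. Since $(3/4)^i\ge a^{-1/2}$ and $a\ge400$, we have $L_i\ge(a/16)(3/4)^i$. Also $\sum_iL_i\le a/2$, $Jb\le a/2$ and $n2^{-b}\le1/a$. We may thus apply (1) $J$ times, obtaining

$$\varphi(a)\le\sum_{i<J}2^{-i}\Big(\frac{16}a\Big(\frac43\Big)^i+\frac1a\Big)+2^{-J}\le\frac{51}a.$$

A shorter list can be padded at the end with items that have no slots. □

The convergence result follows by letting the items be strategies.

**Proposition 1** *Let $\lambda_2,\lambda_3>0$, let $(\epsilon,k)$ be adequate, and suppose that*

$$N\ge\min\Big\{\kappa m,\ m+\frac{200\,\kappa nm}{\log m}\Big\}.$$

*Then from every initial state the process almost surely enters, and stays in, $\Omega(Q)$ for some minimal curb set $Q$. For each minimal curb set $Q$, the set $\Omega(Q)$ contains exactly one recurrent class, and this class contains all pure states on $Q$. If $N\ge\kappa m$, the class is all of $\Omega(Q)$.*

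**Proof:** By adequacy, the process cannot leave $\Omega(Q)$ when $Q$ is curb. If $Q$ is minimal, each of its strategies is an $\epsilon$-best reply to a sample from $Q$. Otherwise, deleting that strategy would leave a smaller curb set.

Fix a state $\omega$. Select $\kappa$ agents in each population, and let $s_p^0$ be an $\epsilon$-best reply of player $p$ to a sample drawn from them. Begin a list with $s^0_1,\dots,s^0_n$. As long as possible, append a new strategy that is an $\epsilon$-best reply to a sample of strategies already listed. Call that sample its *witness*.

The final list has at most $nm$ entries. By adequacy they form a curb set $W$. Choose a minimal curb set $Q\subseteq W$. If $\omega$ is supported on a minimal curb set, that set equals both $W$ and $Q$. It therefore suffices to show that every pure state on $Q$ can be reached from $\omega$, and that all of $\Omega(Q)$ can be reached when $N\ge\kappa m$. Since $\lambda_2,\lambda_3>0$, we may choose in each period who revises and what they sample.

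Suppose $N\ge\kappa m$. Move all agents to $s^0$ at once. Assign disjoint groups of $\kappa$ agents to the listed strategies, and let the groups adopt their strategies in order. Each witness can be drawn from earlier groups, because $\kappa r\ge k$. At the end every sample from $W$ is available. Any state in $\Omega(Q)$ is then one step away.

Suppose $N<\kappa m$. The hypothesis then gives $\log m>200n$, so Lemma 2 applies with $a=\lceil\log(nm)\rceil$. If $x$ occurs $k_x$ times in the witness of a strategy, give that strategy $\lfloor k_x/r\rfloor$ slots naming $x$. The strategies $s_p^0$ have no slots. In each population set aside four disjoint groups:

- the $\kappa$ selected agents, who stay inactive until the last step;
- $m$ *keepers*, one for each strategy;
- a reserve of $(n-1)\kappa$ agents;
- $\lfloor51\kappa2^a/a\rfloor\le102\kappa nm/\log m$ team members.

There are enough agents, since $n\kappa\le\kappa nm/\log m$.

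Any agent of population $p$ can adopt $s_p^0$ at any time by sampling the selected agents. A later strategy can be adopted whenever it is ready and all earlier strategies are held by their keepers. Indeed, each $x$ in its witness is then used by at least $\lfloor k_x/r\rfloor+1\ge k_x/r$ agents.

We can therefore supply the keepers in the order of the list. Once the first $i-1$ have their strategies, the team serves the first $i$ items by feasible transitions, and the $i$th keeper adopts hers. After all keepers are supplied, the team can enable any reserve agent to adopt any listed strategy of her population.

Finally, let $s\in Q$. For each $p$ choose a sample from $Q$ to which $s_p$ is an $\epsilon$-best reply. Define slots for these samples as before. At most $(n-1)\kappa$ of the slots name strategies of any one population, so the reserves can fill them all. With the keepers, all $n$ samples are now available at once, and every agent can move to $s$. □

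### 3.1 Small Populations

The games that need large populations are built from a graph on the vertices $1,\dots,h$. Its edges run from smaller vertices, called *parents*, to larger ones. An *interval* is a set of consecutive vertices. Lemmas 3 and 4 adapt the construction and path argument of Erdős, Graham and Szemerédi. The balance across residue classes will let me divide the graph among the players.

**Lemma 3** *Let $g,H,h$ be positive integers with $g\le H$ and $h\le2^H$, and put $d:=15001\lceil H/g\rceil$. There is a graph in which each vertex has at most $d$ parents in each residue class modulo $g$, each $v>1$ has the parent $v-1$, and the following holds.*

*(E) If $X$ and $Y$ are subsets of an interval $I$, with $\max X<\min Y$ and $|X|,|Y|\ge|I|/50$, then some edge runs from $X$ to $Y$.*

**Proof:** Join all pairs at distance at most $H$. Then repeat the following experiment 15000 times for each $v$, independently. Draw a uniform residue $\xi$ modulo $g$. For each $j=1,\dots,H$, draw uniformly an integer in $[v-g2^j,v)$ that is congruent to $\xi+j$, and make it a parent of $v$ if it is positive. The short edges, and each repetition, give $v$ at most $\lceil H/g\rceil$ parents per class.

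Property (E) is immediate if $\ell:=|I|\le H$. Otherwise choose $j\in\{1,\dots,H\}$ with $\ell\le g2^j<2\ell$. The draws for this $j$ are independent and uniform on their ranges. Vertices of $Y$ make at least $300\ell$ of them, and each hits $X$ with probability at least $1/100$. All miss with probability at most $e^{-3\ell}$. Hence (E) fails with probability at most

$$\sum_{\ell>H}h\,3^\ell e^{-3\ell}\le2^H\sum_{\ell>H}4^{-\ell}<1.\qquad\square$$

Fix such a graph. Given a set $O$ of vertices, let $\rho(v)$ be the largest value of $|O\cap I|/|I|$ over intervals $I$ containing $v$.

**Lemma 4** *Let $I$ be an interval, $y\in I$ and $u<\min I$, with $\rho(y)\le1/8$ and $\rho(u)\le3/8$. If $X\subseteq I\setminus O$ and $|X|\ge|I|/8$, then some directed path from $u$ to $X$ avoids $O$.*

**Proof:** Consider only paths that avoid $O$. Let $R$ be the set of vertices reachable from $u$, and $R'$ the set from which $X$ is reachable. Then $u\in R$ and $X\subseteq R'$.

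First, the interval of length $\ell$ that starts at $u$ has at most $3\ell/50$ vertices outside $O\cup R$. This is clear for $\ell=1$. For $\ell\ge2$, induction shows that its first $\lceil\ell/2\rceil$ vertices include at least $(1-\frac38-\frac3{50})\frac\ell2\ge\frac\ell{50}$ elements of $R$. By (E), fewer than $\ell/50$ of the remaining vertices lie outside $O\cup R$. The total is at most $\frac3{50}\cdot\frac{2\ell}3+\frac\ell{50}=\frac{3\ell}{50}$.

Second, for $\ell\ge|I|$, the interval of length $\ell$ that ends at $\max I$ has at least $\ell/16$ vertices in $R'$. For $\ell\le2|I|$ these are supplied by $X$. For larger $\ell$, induction shows that its last $\lceil\ell/2\rceil$ vertices include at least $\ell/32$ elements of $R'$. There are at least $\ell/3$ other vertices. By (E), fewer than $\ell/50$ of them lie outside $O\cup R'$. At most $\ell/8$ lie in $O$, because the interval contains $y$. This leaves more than $\ell/16$ in $R'$.

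Apply both statements to $[u,\max I]$. Since $1/16>3/50$, the sets $R$ and $R'$ meet. □

Now replace each vertex $v$ by a *chain* of *nodes* $(v,1),\dots,(v,2d)$, each a parent of the next. Write $e(v):=(v,2d)$. In each residue class, list the parents of $v$ in decreasing order. If $u$ is the $i$th, make $e(u)$ a parent of $(v,2i-1)$. In lexicographic order, the latest parent of each node other than $(1,1)$ is its immediate predecessor. Distinct nodes therefore have distinct sets of parents.

A *pebbling* is a finite sequence of sets of nodes $P_t$, the first and last empty, such that every node in $P_t\setminus P_{t-1}$ has all its parents in $P_t$.

**Lemma 5** *If $e(h)$ occurs in a pebbling, then $|P_t|\ge h/1280$ for some $t$.*

**Proof:** Put $v\in O_t$ if, for some $t'\ge t$, we have $e(v)\in P_{t'}$ and the chain of $v$ meets each of $P_t,\dots,P_{t'}$. Then $|O_t|\le|P_t|$. Define $\rho_t$ from $O_t$. I will use the following fact.

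(∗) *If $t_0<t$, $e(v)\in P_t$ and $v\notin O_{t_0}$, then for each parent $u$ of $v$ the node $e(u)$ is pebbled at some date in $(t_0,t]$.*

Indeed, the chain of $v$ is empty at some date $\tau\in[t_0,t)$. Working backwards from $e(v)$, each node of the chain is newly pebbled at some date in $(\tau,t]$, and its parents are pebbled at that date.

An *episode* of a vertex $y$ is a set of dates $[t_0,t_1)$ such that:

- $\rho_{t_0}(y)\le1/8$ and $\rho_{t_1}(y)\le1/8$;
- $\rho_t(y)>1/8$ for all $t$ strictly between $t_0$ and $t_1$;
- $\rho_t(y)>3/8$ for at least one such $t$.

Episodes of the same vertex are disjoint. Every date with $\rho_t(y)>3/8$ lies in an episode of $y$. In particular, $h$ has an episode.

I claim that each episode $[t_0,t_1)$ of $y$ meets an episode of every $u<y$. Choose a date $t$ in it and an interval $I\ni y$ with $|O_t\cap I|>3|I|/8$. The claim is immediate if $u\in I$ or if $\rho_{t_0}(u)>3/8$. Otherwise put

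$$X:=(O_t\cap I)\setminus(O_{t_0}\cup O_{t_1}).$$

Then $|X|>|I|/8$. Lemma 4 gives a path from $u$ to some $x\in X$ that avoids $O_{t_0}$. Since $x\in O_t\setminus O_{t_1}$, the node $e(x)$ is pebbled at a date in $[t,t_1)$. Applying (∗) backwards along the path shows that $e(u)$ is pebbled at some $t'\in(t_0,t_1)$. Then $\rho_{t'}(u)=1$, which proves the claim.

Kierstead's [1988] theorem is as follows. Color finitely many intervals one at a time, giving each the least positive integer not used on an earlier interval that it meets. If $h$ colors are used, then some point lies in at least $h/40$ of the intervals.

Color the episodes in increasing order of their vertices. By the claim, every episode of $y$ receives color $y$. Thus some date $t$ lies in episodes of at least $h/40$ vertices. Each of these has $\rho>1/8$ at $t$ or at $t+1$. At one of the two dates, say $\tau$, at least $h/80$ vertices are therefore covered by intervals in which $O_\tau$ has density above $1/8$. A minimal subcover covers no vertex more than twice. Hence $2|O_\tau|\ge\frac18\cdot\frac h{80}$. □

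I now define the game. Let $m$ exceed a sufficiently large absolute constant $m_0$, and put

$$g=\min\{\lfloor n/2\rfloor,\lfloor\log m\rfloor\},\quad H=2\lceil\log m\rceil,\quad w=\Big\lfloor\frac{m-4}{2d}\Big\rfloor,\quad h=gw,$$

with $d$ as in Lemma 3. That lemma applies, and for an absolute constant $c_0>0$,

$$w\ge c_0\,m\min\{1,n/\log m\}.\tag{2}$$

For each residue $\gamma$ modulo $g$ there are two players, $A_\gamma$ and $B_\gamma$, called *partners*. Write $\bar p$ for the partner of $p$. In the chains of vertices congruent to $\gamma$, the odd nodes belong to $A_\gamma$ and the even nodes to $B_\gamma$. Let $p_0$ be the owner of $e(h)$. The other $n-2g$ players have a single strategy, called $0$.

Each of the $2g$ partners has the following strategies:

- her own nodes;
- two strategies called $0$ and $z$;
- a strategy $y^+$ for each *guarded* strategy $y$ of her partner.

The strategy $0^+$ is also called $1$, and the guarded strategies are $0$, $1$ and the nodes. This makes $2wd+4\le m$ strategies.

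A node $x$ of player $p$ has no parent owned by $p$, at most two owned by $\bar p$, and at most one owned by any other player. For $q\ne p$, let $\Pi_q(x)$ be the set of its parents owned by $q$. Add first $0$ and then $1$, as needed, so that this set has two elements if $q=\bar p$ and one otherwise. Player $p$'s payoffs against a belief $\sigma$ are:

| Strategy | Payoff |
|---|---|
| node $x$ | $\prod_{q\ne p}\sigma_q(\Pi_q(x))$ |
| $0$ | $9/10$ |
| $y^+$ | $\frac32\sigma_{\bar p}(y)$ |
| $z$, if $p\ne p_0$ | $102\,\sigma_{p_0}(\{e(h),z\})-100$ |
| $z$, if $p=p_0$ | $102\,\sigma_{\bar p_0}(z)-100$ |

These expressions are multilinear, so they define a game $G$. Let $\mathcal G$ be the open set of games whose payoffs all differ from those of $G$ by less than $1/200$. Write $\mathbf z$ for the profile, and the pure state, in which all partners use $z$.

**Lemma 6** *In every game in $\mathcal G$, the profile $\mathbf z$ is a strict equilibrium and $\{\mathbf z\}$ is the only minimal curb set.*

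**Proof:** Every best reply used below wins by at least $1/10$ in $G$, so it suffices to argue in $G$. At $\mathbf z$ each partner earns 2, and no other strategy ever earns more than $3/2$.

Suppose a curb set $Q$ does not contain $\mathbf z$. By the last two rows of the table, $Q_{p_0}$ contains neither $e(h)$ nor $z$, and $Q_{\bar p_0}$ does not contain $z$. So $z$ earns $-100$ against every belief on $Q$.

Against a pure profile in $Q$, a partner's best reply is then $y^+$ if her partner uses a guarded strategy $y$, and $0$ otherwise. Alternating replies between two partners thus enter the cycle $0,1,1^+,0,\dots$. Its length is odd, so $Q$ contains $0$ and $1$ for both of them.

Suppose $Q$ contains all parents of a node $x$. Against the belief that is uniform on each $\Pi_q(x)$, the node $x$ earns 1. Other nodes have different parents and earn at most $1/2$. Every $y^+$ earns at most $3/4$. Hence $Q$ contains $x$. By induction it contains $e(h)$, a contradiction. □

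Call a state *blank* if no agent uses a node or $z$. Let $T$ be the set of states reachable from blank states by transitions that each involve fewer than $N/10$ mistakes. Mistakes are allowed here for later use.

**Lemma 7** *Consider a game in $\mathcal G$. If $\epsilon\le1/100$ and $N<\kappa w/51200$, then $\mathbf z\notin T$.*

**Proof:** Every newly adopted strategy is a $\frac1{50}$-best reply in $G$, so it earns at least $0.88$ there. For $z$, this requires a belief with weight above $0.98$ on $\{e(h),z\}$ in some population. Fewer than $N/10$ mistakes cannot supply that weight. It therefore suffices to show that $e(h)$ is never adopted.

Suppose an agent of population $p$ adopts a node $x$ under the belief $\sigma$. Then $\sigma_q(\Pi_q(x))\ge0.88$ for every $q\ne p$. Both elements $y$ of $\Pi_{\bar p}(x)$ are guarded, and comparison with $y^+$ gives $\sigma_{\bar p}(y)\le\frac23(1.02)=0.68$. Every parent of $x$ thus has weight at least $1/5$.

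If $\sigma$ is a sample, each parent is the adopted strategy of at least $k/(5r)\ge\kappa/10$ agents. If $\sigma$ is actual play, the number is at least $N/5-N/10\ge\kappa/10$.

Consider a path from a blank state at date 0, and suppose $e(h)$ is first adopted at date $t^*$. For $0\le t<t^*$, let $K_t$ be the set of nodes used by at least $\kappa/10$ agents. Put $K_{t^*}=\{e(h)\}$, and $K_t=\emptyset$ at all other dates. Then $K_0=\emptyset$ and $|K_t|\le20gN/\kappa$.

Every node in $K_{t+1}\setminus K_t$ has just been adopted by someone, so its parents lie in $K_t$. Consequently the sets $P_t:=K_t\cup K_{t+1}$, for $-1\le t\le t^*+1$, form a pebbling. Lemma 5 gives $40gN/\kappa\ge gw/1280$, contrary to the bound on $N$. □

**Proposition 2** *There is an absolute constant $c>0$ with the following property. For all $n,m\ge2$ there is a nonempty open set of $n$-player games, with at most $m$ strategies per player, whose only minimal curb set is a strict equilibrium. In these games, for all $\epsilon\le1/100$ and all $k,r,N$ with*

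$$\kappa\le N<c\,\kappa m\min\{1,n/\log m\},$$

*there are states from which the process never reaches that equilibrium.*

**Proof:** Take $c=\min\{c_0/51200,\,1/m_0\}$. For $m\le m_0$ the range of $N$ is empty, and games with strictly dominant strategies will do. For $m>m_0$, combine (2) with Lemmas 6 and 7. □

The same obstruction applies to Young's adaptive play with memory $N$ and sample size $k$. Regard the entries of the history as agents, of whom the oldest in each population revises. Every transition of adaptive play is then a transition of the present dynamic with $r=1$. The fraction in Young's theorem therefore cannot be chosen independently of the game.

Together with the second example of Section 5, the two propositions identify the critical population size.

**Corollary 1** *Let $\lambda_2,\lambda_3>0$ and $\nu=m+\kappa m\min\{1,n/\log m\}$. Consider $n$-player games with at most $m$ strategies per player.*

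*(i) If $N\ge200\nu$, the process converges globally to minimal curb sets in every game for which $(\epsilon,k)$ is adequate.*

*(ii) There is an absolute constant $c'>0$, and for each $n$ and $m$ a pair of games, such that for all sufficiently small $\epsilon$, global convergence fails in at least one of the pair whenever $\kappa\le N<c'\nu$.*

**Proof:** Part (i) follows from Proposition 1. For (ii), take $c'=\min\{c/2,1/6\}$. Then either Proposition 2 applies or $N<m/3$. In the latter case $N\le m-2$, and the second example of Section 5 applies. □

The games in (ii) do not depend on $k$. By Lemma 1, the failure therefore occurs for adequate $(\epsilon,k)$ as well.

### 3.2 A Simple Best-Reply Rule

Let $r=1$ and $k=N$, so that a revising agent sees entire populations. With $\lambda_1=0$ and $\lambda_2,\lambda_3>0$, this is Blume's *$\epsilon$-best-reply rule*. Here $\kappa=N$. For large $m$, Proposition 2 therefore gives an open set of two-player games in which the rule fails for every $N$ and every $\epsilon\le1/100$. On the other hand, Blume's restriction to three strategies is needed for only one player.

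**Proposition 3** *Consider a two-player game in which one player has at most three strategies. For each $0<\epsilon<\bar\epsilon$ and all sufficiently large $N$, the $\epsilon$-best-reply rule converges almost surely, from every state, to $\Omega(Q)$ for some minimal curb set $Q$.*

**Proof:** Let the row player have at most three strategies, and take $k=N$ as in Lemma 1. Let $C$ be a recurrent class. Let $D_p$ be the set of player $p$'s $\epsilon$-best replies at states in $C$. All agents can revise at once, so recurrence implies that states in $C$ are supported on $D=D_1\times D_2$.

Suppose some strategy in $D_1$ or $D_2$ belongs to a minimal curb set $Q$. Its whole population can adopt it, after which the other population can move to a best reply. Then $C\subseteq\Omega(Q)$, as required. Assume there is no such strategy. Then $D$ is not curb and $|D_1|\le2$.

If $D_1=\{s\}$, every element of $D_2$ is an $\epsilon$-best reply to $s$. All population distributions on $D_2$ then occur in $C$. By Lemma 1(b), $D$ is curb, a contradiction.

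So let $D_1=\{s,s'\}$. Start from a state in $C$ where all row agents use $s'$. Follow a path to the first state at which $s$ is an $\epsilon$-best reply, and let $y$ be the column distribution there. All row agents still use $s'$. Thus $(x,y)$ occurs in $C$ for every population distribution $x$ on $D_1$. By Lemma 1(b), $D_2$ contains all best replies to beliefs on $D_1$.

For $t\in D_2$, choose a row distribution $x_t$ on $D_1$ to which $t$ is an $\epsilon$-best reply. From $(x_t,y)$, a simultaneous move of both populations leads to the pure state $(s,t)$. By symmetry, $(s',t)$ is also in $C$.

Now let $t,t'\in D_2$. One of $s,s'$ is an $\epsilon$-best reply to $t$. Starting from the other, the row agents can move to $x_{t'}$ while the column agents stay at $t$. Any number of column agents can then switch to $t'$. Hence every population distribution on two elements of $D_2$ occurs in $C$.

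Since $D$ is not curb, the third row $s''$ is a best reply to some belief on $D_2$. With $u_1$ the row player's payoff, the function

$$\sigma\mapsto u_1(s'',\sigma)-\max\{u_1(s,\sigma),u_1(s',\sigma)\}$$

therefore has a nonnegative maximum over beliefs on $D_2$. It is linear on each of two polytopes, obtained by intersecting the simplex with a half-space. The maximum is attained at a vertex of one of them, and such a vertex has at most two strategies in its support. By Lemma 1(b), $s''\in D_1$, a contradiction. □

I do not know the smallest game in which the rule fails for all small $\epsilon$ and large $N$.

## 4 Selection

Now let $0<\eta<1$ and $\lambda_1,\lambda_2,\lambda_3>0$. From any state, all agents may play a fixed profile by mistake and then adopt a fixed best reply to it. The process thus has a unique stationary distribution $\mu^\eta$. One might hope that rare mistakes would carry a small population to a minimal curb set and keep it there most of the time. They need not.

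**Proposition 4** *(i) Under the conditions of Proposition 1, the probability that $\mu^\eta$ assigns to states supported on minimal curb sets tends to one as $\eta\to0$.*

*(ii) In the games and parameter range of Proposition 2, with $N>10$, this probability tends to zero.*

**Proof:** Part (i) is standard, as in Young [1993]. Every limit point of $\mu^\eta$ is stationary for the process without mistakes, so it is supported on the recurrent classes of Proposition 1.

For (ii), start at $\mathbf z$. Let $b:=\lceil N/50\rceil$ agents of population $\bar p_0$ play the unguarded strategy $1^+$ by mistake. In $G$, player $p_0$ then earns $9/10$ from strategy $0$ and at most zero from anything else. So $0$ is her unique best reply throughout $\mathcal G$. Let her whole population adopt it while all others are inactive.

In the next period let there be no mistakes. Let population $p_0$ be inactive, and let all others best respond. Each adopts $0$ or some $y^+$, so the resulting state is blank. The probability of moving from $\mathbf z$ into $T$ in two periods is therefore at least a positive constant times $\eta^b$, for small $\eta$.

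The probability of leaving $T$ within two periods is $O(\eta^{N/10})$. Under $\mu^\eta$, the two-period flows into and out of $T$ are equal. Since $\mathbf z\notin T$ by Lemma 7,

$$\mu^\eta(\mathbf z)=O(\eta^{N/10-b}).$$

The exponent is positive when $N>10$. □

## 5 Examples

The first example shows the role of replacement in a small game. It adds a strict equilibrium to a cycle of the kind studied by Shapley [1964].

| | 1 | 3 | 5 | $z$ |
|---|---|---|---|---|
| **0** | 0, 1 | −10, −10 | 1, 0 | 0, −2 |
| **2** | 1, 0 | 0, 1 | −10, −10 | 0, −2 |
| **4** | −10, −10 | 1, 0 | 0, 1 | 0, −2 |
| $z$ | −2, 0 | −2, 0 | −2, 0 | 1, 1 |

The best reply to a number $j$ is $j+1$, modulo 6. The best reply to an equal mixture of the opponent's three numbers is $z$. The only minimal curb set is thus $\{(z,z)\}$, and $(\epsilon,6)$ is adequate for $\epsilon<1/6$.

Let $N=k=6$. With replacement, Proposition 1 gives convergence. Without replacement, suppose one population uses $j$, while the other uses only $j-1$ and $j+1$, with at least one agent at $j-1$. The only $\epsilon$-best replies are $j$ and $j+1$. When the last agent leaves $j-1$, the same situation arises with $j+1$ in place of $j$. Play cycles forever. Raising $N$ to 24, with $k=6$, restores convergence.

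The second example accounts for the term $m$ in $\nu$. Let $L=m-1\ge2$. The row player has the even residues modulo $2L$, the column player has the odd ones, and both have a strategy $z$. Any further players have one strategy. A number $j$ earns 1 against $j-1$ and zero otherwise. The strategy $z$ earns 1 against $z$ and $2/(2L-1)$ against every number.

A curb set that contains one number contains them all. It then contains $z$ for both players, since $2/(2L-1)>1/L$. Again $\{(z,z)\}$ is the only minimal curb set.

Suppose that $N\le m-2$ and that all agents use numbers. Every belief an agent can form gives some number weight at least $1/(L-1)$, which exceeds $2/(2L-1)$. If $\epsilon$ is below the difference, nobody ever adopts $z$, whatever $k$ and $r$ may be. With replacement, the condition $N\ge m$ of Proposition 1 is therefore within one agent of the best possible.
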